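# Dense Coupled-Spline Fits of Sparse Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that rotation-invariant total-variation (RI-TV) regularization can return a dense curve from noiseless samples of a sparse contour. We study linear-spline fits to $M$ samples of a polygon whose $N$ corners lie on the sampling grid, for large $M$ and for all regularization weights below a small multiple of $M^3$. We prove that the sign of an explicit shape index decides the outcome. If it is negative, some minimizer has at most $2N$ knots. If it is positive, the number of knots of every minimizer is at least a fixed fraction of $M$. For rectangles, the sign changes at the aspect ratio $1.1795\ldots$, and suitable rectangles bring the fraction arbitrarily close to one. In contrast, the uncoupled norm always admits a minimizer with at most $25N$ knots. For every positive degree, we also construct a spline contour that forces a number of knots of order $M$, for large even $M$ and one prescribed weight.

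## I. Introduction

Vectorization should describe a simple contour with few parameters, however finely the contour is sampled. Lloréns Jover, Debarre, Aziznejad, and Unser [1] approach this task by regularized least squares. Their RI-TV norm couples the two coordinates of the curve, so as to make them share their knots and to remove the dependence on the orientation of the axes. They prove that, for $M$ data points, some minimizer is a spline with at most $2M$ knots. In their experiments on a polygonal contour, they count 20 knots for 488 points, and they find more knots with the uncoupled norm once noise is added. It is thus natural to ask whether $2M$ can be replaced by a bound that depends only on the complexity of the contour.

Two lines of work bear on this question. The first one counts knots for arbitrary data. It includes the scalar representer theorems [2], [3], their vector-valued counterpart [4], and the description of the sparsest scalar linear-spline fits [5]. Nakhleh, Shenouda, and Nowak [6] show that connecting the dots is an optimal vector-valued interpolant, and almost always the only one. The interpolation of generic data therefore needs about $M$ knots. Such data are not sparse, however. When the samples of a polygon include its corners, connecting the dots returns the polygon.

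The second line asks whether regularization preserves the sparsity of its input. For the first derivative and continuous data, Giacomelli and Łasica [7] prove that the coupled norm never increases the variation locally (see also [8]). In particular, a piecewise-constant signal acquires no new knots. For scalar deconvolution, Duval and Peyré [9] prove that, under a nondegeneracy condition and for small weights, the number of spikes is preserved off the grid and at most doubled on a fine grid.

We show that RI-TV has no such general guarantee for splines of positive degree. We make three contributions, all for noiseless data.

1. For linear splines and polygons with corners on the grid, we give an explicit shape index. For fine sampling and small enough weights, a negative index gives a bounded number of knots and a positive index forces order $M$ knots. Some rectangles force almost $M$ knots, while no data ever require more than $M$.
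2. We trace this behavior to the coupling. On the same data, the uncoupled norm needs at most 25 knots per corner, for every orientation and every weight.
3. For every positive degree, we construct a spline contour that forces order $M$ knots, for large even $M$ and a prescribed weight. The bound of [1] therefore cannot be improved to $o(M)$, even for exact samples of one fixed spline.

We borrow the minimal-norm certificate and the vanishing-derivative precertificate from [9]. Our main new tool is a discrete convexity property that forces the knots to form runs of consecutive samples. In continuous time, contact sets with finitely many components have been obtained for a related problem in which a trajectory must avoid a disk [10]. Our last construction uses logarithmic spirals, which are known as self-similar extremals in optimal control [11].

Section II recalls the model. Section III treats polygons and Section IV treats higher degrees. Section V gives further examples. The proofs are in the appendices.

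## II. Continuous-Domain Formulation

### A. Optimization Problem

We identify $\mathbb R^2$ with $\mathbb C$ and write $x\cdot y=\mathrm{Re}(x\bar y)$. The RI-TV norm $\mathcal R(w)$ of a periodic measure $w$ is its total variation over one period, taken with respect to the Euclidean norm. The uncoupled (TV-$\ell_1$) norm is $\mathcal R(\mathrm{Re}\,w)+\mathcal R(\mathrm{Im}\,w)$.

Given points $p[0],\dots,p[M-1]$, a degree $\alpha\ge1$, and a weight $\lambda>0$, the problem of [1] is

$$\min_r\ \sum_{m=0}^{M-1}|r(m)-p[m]|^2+\lambda\,\mathcal R(\mathrm D^{\alpha+1}r),\tag{1}$$

where $r$ ranges over the $M$-periodic curves for which the last term is finite. The *knots* of $r$ are the points of the support of $\mathrm D^{\alpha+1}r$ in one period. A curve with finitely many knots is a spline of degree $\alpha$.

### B. Exact Discretization for Linear Splines

Let $\alpha=1$. We extend all sequences periodically, and we write $\Delta^2x[m]=x[m+1]-2x[m]+x[m-1]$ and $\Delta^4=\Delta^2\Delta^2$. We denote by $\beta^k$ the centered B-spline of degree $k$. The reduction below is the periodic form of the connect-the-dots principle [5], [6].

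The samples $r[m]=r(m)$ satisfy $\Delta^2r[m]=\langle\mathrm D^2r,\beta^1(\cdot-m)\rangle$. Hence $\sum_m|\Delta^2r[m]|\le\mathcal R(\mathrm D^2r)$, with equality for the piecewise-linear interpolant. All minimizers of (1) therefore have the same samples, which form the unique minimizer of

$$\sum_m|r[m]-p[m]|^2+\lambda\sum_m|\Delta^2r[m]|.\tag{2}$$

We call $m$ *active* if $\Delta^2r[m]\ne0$, and we denote the set of active indices by $\mathcal A$. The interpolant is a minimizer with $|\mathcal A|\le M$ knots. Conversely, every minimizer has a knot in $(m-1,m+1)$ for each active $m$, so it has at least $|\mathcal A|/2$ knots.

The optimality conditions of (2) provide a *certificate* $\eta$ with $|\eta[m]|\le1$, and multipliers $\mu[m]\ge0$ that vanish where $|\eta[m]|<1$, such that

$$p-r=\tfrac\lambda2\Delta^2\eta,\qquad\Delta^2r=\tfrac\lambda2\,\mu\,\eta.\tag{3}$$

Thus, $m$ is active if and only if $\mu[m]>0$, and

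$$\Delta^4\eta[m]=-\mu[m]\,\eta[m]\quad\text{whenever }\Delta^2p[m]=0.\tag{4}$$

## III. Polygonal Contours

In this section, $\alpha=1$. The data are *polygonal with $N\geq 3$ corners* if $\Delta^2p$ is nonzero at exactly $N$ indices $m_1<\dots<m_N$ per period. Corner labels are cyclic. A *run* is a possibly empty set of consecutive integers.

### A. Location of the Knots

**Theorem 1.** *For polygonal data, any $M$, and any $\lambda>0$, the active indices strictly between two consecutive corners consist of two runs and at most four further indices.*

For scalar data, the runs are always short. This has the following consequence.

**Proposition 1.** *For polygonal data with $N$ corners, any $M$, and any $\lambda>0$, Problem (1) with the (TV-$\ell_1$) norm in place of $\mathcal R$ has a minimizer with at most $25N$ knots.*

Both results are proved in Appendix A. With RI-TV, the certificate can slide along the unit circle and create long runs. We now determine when this happens.

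### B. Shape Index

Let $c$ be a continuous, 1-periodic, piecewise-linear curve. We denote its corners by $t_1<\dots<t_N$ and the jumps of $c'$ by $a_k\ne0$. We set

$$\ell_k=t_{k+1}-t_k,\qquad u_k=a_k/|a_k|,\qquad u_{k+1}=e^{i\phi_k}u_k.$$

For a parametrization at constant speed, the $\ell_k$ are the relative side lengths and the $u_k$ are angle bisectors.

**Definition 1.** Let $\omega_1,\dots,\omega_N$ solve the strictly diagonally dominant system

$$\frac{2\omega_k+\omega_{k-1}\cos\phi_{k-1}}{\ell_{k-1}}+\frac{2\omega_k+\omega_{k+1}\cos\phi_k}{\ell_k}=\frac{3\sin\phi_{k-1}}{\ell_{k-1}^2}+\frac{3\sin\phi_k}{\ell_k^2}.\tag{5}$$

With $x_k=\ell_k\omega_k$ and $y_k=\ell_k\omega_{k+1}$, the *shape index* $\sigma(c)$ is the largest of the $2N$ numbers

$$x_k^2+2y_k\sin\phi_k-6(1-\cos\phi_k),\qquad y_k^2+2x_k\sin\phi_k-6(1-\cos\phi_k).\tag{6}$$

The index does not change if all the $\ell_k$ are multiplied by the same factor.

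**Definition 2.** Polygonal data with $N$ corners are *$\varepsilon$-close* to $c$ if $|m_k/M-t_k|\le\varepsilon$ and $|\Delta^2p[m_k]-a_k|\le\varepsilon$ for all $k$.

The basic example is $p[m]=Mc(m/M)$ when all the $Mt_k$ are integers. The factor $M$ expresses the contour in pixel units.

### C. Sparse and Dense Fits

**Theorem 2.** *Suppose that $\sigma(c)\ne0$. There exists $\varepsilon>0$ such that the following holds for all $M\ge1/\varepsilon$, all polygonal data that are $\varepsilon$-close to $c$, and all $0<\lambda\le\varepsilon M^3$.*

1. *If $\sigma(c)<0$, then (1) has a minimizer with at most $2N$ knots.*
2. *If $\sigma(c)>0$, then every minimizer of (1) has at least $\varepsilon M$ knots.*

The proof is given in Appendix B. Item 1 parallels the pairs of spikes found in [9]. Item 2 shows that, when the precertificate is infeasible, the number of extra knots is proportional to $M$.

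The range of $\lambda$ covers all sufficiently accurate fits. To see this, suppose that $r$ is not constant. Since $\sum_m\mu[m]\eta[m]=0$, two values of $\eta$ are at distance at least 1, so some increment of $\eta$ has modulus at least $1/M$. The increments sum to zero, which gives $\sum_m|\Delta^2\eta[m]|\ge1/M$. By (3) and the Cauchy–Schwarz inequality,

$$\frac1M\sum_m|r[m]-p[m]|^2\ge\frac{\lambda^2}{4M^4}.$$

For $\lambda>\varepsilon M^3$, the fit is therefore either a single point or has a root-mean-square error of at least $\varepsilon M/2$, a fixed fraction of the size of the contour.

### D. Rectangles

The *pixel rectangle* with integer sides $A\ge B\geq 1$ is the ordered list of the $M=2(A+B)$ lattice points on the boundary of $[0,A]\times[0,B]$.

**Theorem 3.**

1. *Let $\rho^*=1.1795\ldots$ be the positive root of $3(\rho^2+1)=2(\sqrt7-1)(\rho+1)$. A rectangle of aspect ratio $\rho\ge1$, traversed at constant speed, has $\sigma<0$ if $\rho<\rho^*$ and $\sigma>0$ if $\rho>\rho^*$.*
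2. *For every $\delta>0$, there exist $\rho$ and $\varepsilon>0$ with the following property. For every pixel rectangle with $|A/B-\rho|\le\varepsilon$ and $M\ge1/\varepsilon$, and for every $0<\lambda\le\varepsilon M^3$, every minimizer of (1) has at least $(1-\delta)M$ knots.*

We prove Theorem 3 in Appendix C. By Item 1, a $4{:}3$ rectangle already falls in the dense case of Theorem 2. By Item 2, a contour with four corners can require asymptotically as many knots as the worst data.

## IV. Extension to Splines of Any Degree

A higher degree does not remove the phenomenon.

**Theorem 4.** *For every $\alpha\ge1$, there exist a 1-periodic spline curve $c$ of degree $\alpha$ and a constant $\varepsilon>0$ with the following property. For all sufficiently large even $M$, every minimizer of (1) with $p[m]=Mc(m/M)$ and $\lambda=2M^{\alpha+2}$ has at least $\varepsilon M$ knots.*

The curve $c$ does not depend on $M$. Unlike Theorem 2, this statement concerns one weight for each $M$, and we do not claim that $c$ is simple or has constant speed. The proof, in Appendix D, is independent of Section III, because the reduction to integer knots is no longer available.

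## V. Examples

All polygons in this section are traversed at constant speed.

### A. Regular Polygons and a Triangle

For the regular $N$-gon, $\phi_k=\phi=2\pi/N$ and $x_k=y_k=3\sin\phi/(2+\cos\phi)$. Hence

$$\sigma=-3\left(\frac{1-\cos\phi}{2+\cos\phi}\right)^2<0,$$

and regular polygons fall in the sparse case.

For the triangle with sides $1,1,\frac12$, we have $e^{i\phi_k}=(-\sqrt6+i\sqrt{10})/4$ on the long sides and $e^{i\phi_k}=(-1+i\sqrt{15})/4$ on the base. The solution of (5) is $\omega_{\rm b}=(12\sqrt{10}+51\sqrt{15})/85\approx2.770$ at the ends of the base and $(3\sqrt{10}+\sqrt6\,\omega_{\rm b})/8\approx2.034$ at the apex. On a long side, one of the numbers (6) is approximately $7.674+3.216-9.674>0$. Three corners thus suffice for the dense case.

### B. Polygons with a Short Side

A single short side can decide the outcome, whatever the rest of the contour. Specifically,

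$$8\ell_k\le|\sin\phi_k|\min(\ell_{k-1},\ell_{k+1})\ \text{ for some }k\quad\Longrightarrow\quad\sigma>0.$$

Indeed, suppose that $\sigma\le0$. Adding the two numbers (6) gives $(x_j+\sin\phi_j)^2+(y_j+\sin\phi_j)^2\le26$, so $|x_j|,|y_j|<7$ for all $j$. Let $\theta=\ell_k/\min(\ell_{k-1},\ell_{k+1})\le1/8$. Multiplying (5) by $\ell_k^2$ yields $3|\sin\phi_k|<21\theta+24\theta^2\le24\theta$, a contradiction.

## VI. Conclusion

We have shown that the order $M$ in the representer theorem of [1] is attained by noiseless samples of a fixed spline, in every positive degree. For linear splines and polygons with corners on the grid, we have identified the shapes for which this happens at fine sampling and small weights, apart from the borderline case $\sigma=0$. Our constants $\varepsilon$ are not explicit. We count knots exactly, and the extra jumps in Theorem 2 tend to zero with $\lambda$, so a numerical count that uses a threshold may miss them.

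RI-TV is proportional to the average of the (TV-$\ell_1$) norm over all rotations. If the average is replaced by the minimum, the regularizer is no longer convex, but it remains rotation invariant and inherits the bound $25N$ of Proposition 1.

## Appendix A: Proofs of Theorem 1 and Proposition 1

Let $\mathcal S$ be the set of integers strictly between two consecutive corners, so that (4) holds on $\mathcal S$. We define

$$z=1-|\eta|^2\ge0,\qquad g=\Delta^4(|\eta|^2)-2\eta\cdot\Delta^4\eta.$$

Then $z$ vanishes at the active indices, and

$$\Delta^4z=2\mu-g\quad\text{on }\mathcal S.\tag{7}$$

**Lemma 1.** *The sequence $g$ is convex on $\mathcal S$.*

*Proof.* Set $v[m]=\eta[m+1]-\eta[m]$, $q=\Delta^2\eta$, and

$$F[m]=v[m]\cdot(q[m+1]-q[m]),\qquad s[m]=|q[m+1]|^2-|q[m]|^2.$$

The discrete product rule gives

$$\begin{aligned}F[m]-F[m-1]&=v[m]\cdot\Delta^4\eta[m]+q[m]\cdot(q[m]-q[m-1])\\&=v[m-1]\cdot\Delta^4\eta[m]+q[m]\cdot(q[m+1]-q[m]).\end{aligned}$$

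At an active index, $|\eta[m]|=1\ge|\eta[m\pm1]|$. Hence (4) implies that $v[m]\cdot\Delta^4\eta[m]\ge0\ge v[m-1]\cdot\Delta^4\eta[m]$ on $\mathcal S$. With the inequality $2x\cdot y\le|x|^2+|y|^2$, we obtain

$$s[m-1]\le2(F[m]-F[m-1])\le s[m],\qquad m\in\mathcal S.\tag{8}$$

The coefficients $(1,-4,6,-4,1)$ of $\Delta^4$ sum to zero, so $g[m]$ is the combination of the numbers $|\eta[m+j]-\eta[m]|^2$ with these coefficients. Therefore

$$\begin{aligned}g[m]&=|2v[m]+q[m+1]|^2-4|v[m]|^2+|2v[m-1]-q[m-1]|^2-4|v[m-1]|^2\\&=4(F[m]+F[m-1])+|q[m-1]|^2+4|q[m]|^2+|q[m+1]|^2.\end{aligned}$$

If $m,m+1\in\mathcal S$, then (8) yields

$$3s[m-1]+6s[m]+s[m+1]\le g[m+1]-g[m]\le s[m-1]+6s[m]+3s[m+1].$$

If $m-1,m,m+1\in\mathcal S$, it follows that

$$\Delta^2g[m]\ge(s[m+1]-s[m-2])+3(s[m]-s[m-1]),$$

which is nonnegative by (8). ∎

We use the following form of the refinement formula for divided differences [12]. The divided difference of $z$ at integers $n_0<\dots<n_4$ is a combination, with strictly positive weights, of the values $\Delta^4z[m]$ for $n_0+2\le m\le n_4-2$. It follows by inserting the missing integers one at a time.

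*Proof of Theorem 1.* By Lemma 1, the set $I=\{m\in\mathcal S:g[m]\le0\}$ is a run.

Suppose that $I$ contains five active indices $n_0<\dots<n_4$. The divided difference of $z$ at these indices is zero. By (7), however, $\Delta^4z\ge0$ on $I$ and $\Delta^4z[n_2]>0$. This is a contradiction, so $I$ contains at most four active indices.

Next, let $a<b$ be successive active indices of $\mathcal S$ with $b\ge a+2$. The weights of the divided difference at $a-1,a,a+1,b,b+1$ have the signs $+,-,+,-,+$. Since $z\ge0$ and $z[a]=z[b]=0$, this divided difference is nonnegative. Hence $\Delta^4z[m]\ge0$ for some $a<m<b$. As $\mu[m]=0$, (7) shows that $m\in I$.

Every gap between active indices thus meets $I$. The active indices to the left of $I$ form a run, and so do those to its right. If $I$ is empty, there is a single run. ∎

*Proof of Proposition 1.* The problem splits into two scalar problems. Each has a real certificate that satisfies (4), so the preceding proof applies to it.

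Suppose that $m-1,m,m+1\in\mathcal S$ are active. Then $\eta[m\pm1]=\eta[m]$, since otherwise $\eta[m]\Delta^4\eta[m]\ge6+4-4-2>0$, which contradicts (4). Five consecutive active indices would therefore carry equal values of $\eta$, and $\mu$ would vanish at the middle one. Hence a run has at most four elements. This leaves at most 12 active indices per side and per coordinate. Adding the corners gives $25N$. ∎

## Appendix B: Proof of Theorem 2

Consider a sequence of problems whose data are $o(1)$-close to $c$, with $M\to\infty$ and $\lambda/M^3\to0$. If Theorem 2 failed for every $\varepsilon$, it would produce such a sequence of counterexamples. It therefore suffices to prove two claims: if $\sigma<0$, then eventually $|\mathcal A|\le2N$; and if $|\mathcal A|=o(M)$, then $\sigma\le0$.

### A. Limit Certificate

Let

$$\mathcal C=\{f\in H^2(\mathbb R/\mathbb Z):\ |f|\le1,\ f(t_k)=u_k\text{ for all }k\}.$$

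This set is nonempty, closed, and convex, and the energy $\int|f''|^2$ is coercive and strictly convex on it. We denote the unique minimizer by $f_0$. Every $f\in\mathcal C$ is of class $C^1$ and satisfies $f'(t_k)\cdot u_k=0$.

**Lemma 2.** *Uniformly in $m$,*

$$\eta[m]=f_0(m/M)+o(1),\qquad M(\eta[m+1]-\eta[m])=f_0'(m/M)+o(1).\tag{9}$$

*Moreover, along a subsequence, $\mathcal A$ differs by $o(M)$ indices from $\{m:m/M\in U\}$, where $U$ is a finite union of points and closed intervals that contains the support of $\mathrm D^4f_0$.*

*Proof.* Let $\mathcal E(\zeta)=M^3\sum_m|\Delta^2\zeta[m]|^2$, and let $\tilde u_k$ be the direction of $\Delta^2p[m_k]$. By (3), $\eta$ satisfies the optimality conditions for the minimization of

$$\frac\lambda{4M^3}\mathcal E(\zeta)+\sum_k|\Delta^2p[m_k]|\,(1-\tilde u_k\cdot\zeta[m_k])\tag{10}$$

subject to $|\zeta[m]|\le1$ for all $m$.

Choose smooth real functions $\theta\to0$ and circle diffeomorphisms $\psi\to\mathrm{id}$, both in $C^2$, such that $\tilde f=e^{i\theta}(f_0\circ\psi)$ satisfies $\tilde f(m_k/M)=\tilde u_k$. For $\zeta[m]=\tilde f(m/M)$, the sum over $k$ in (10) vanishes. The number $M^2\Delta^2\zeta[m]$ is the average of $\tilde f''$ against $M\beta^1(Mt-m)$, so Jensen's inequality gives

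$$\mathcal E(\zeta)\le\int|\tilde f''|^2=\int|f_0''|^2+o(1).$$

Comparing $\eta$ with $\zeta$ in (10), we obtain $\mathcal E(\eta)\le\int|f_0''|^2+o(1)$ and $\eta[m_k]\to u_k$.

The function $f(t)=\sum_m\eta[m]\beta^2(Mt-m)$ satisfies $|f|\le1$ and $\int|f''|^2=\mathcal E(\eta)$. At $t=(m+\frac12)/M$, its value is $(\eta[m]+\eta[m+1])/2$ and its derivative is $M(\eta[m+1]-\eta[m])$. These functions are bounded in $H^2$, which embeds compactly in $C^1$. Every limit point belongs to $\mathcal C$ and has energy at most that of $f_0$, so it equals $f_0$. This proves (9).

By Theorem 1, the active indices and the corners form a bounded number of runs. Along a subsequence, their endpoints divided by $M$ converge, which defines $U$. On a compact interval disjoint from $U$, (4) shows that $\eta$ is eventually a cubic polynomial. By (9), $f_0$ is cubic there too. ∎

**Lemma 3.** *Let $f\in\mathcal C$ be smooth on each side $[t_k,t_{k+1}]$ and satisfy $f^{(4)}=-\nu f$ there, with $\nu\ge0$ and $\nu(1-|f|)=0$. If the jump of $f''$ at each $t_k$ is a real multiple of $u_k$, then $f=f_0$.*

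*Proof.* For $\tilde f\in\mathcal C$, the difference $d=\tilde f-f$ satisfies $d(t_k)=0$ and $d'(t_k)\cdot u_k=0$. Two integrations by parts thus leave no boundary terms, and $\int f''\cdot d''=\int\nu\,(1-f\cdot\tilde f)\ge0$. ∎

### B. Cubic Pieces

Let $\omega_k$ be arbitrary real numbers, and define $x_k,y_k$ as in Definition 1. Let $f$ be cubic on each side, with $f(t_k)=u_k$ and $f'(t_k)=i\omega_ku_k$. The Hermite formulas give

$$\begin{aligned}\ell_k^2f''(t_k^+)/u_k&=6(e^{i\phi_k}-1)-4ix_k-2iy_ke^{i\phi_k},\\ \ell_k^2f''(t_{k+1}^-)/u_{k+1}&=6(e^{-i\phi_k}-1)+4iy_k+2ix_ke^{-i\phi_k}.\end{aligned}\tag{11}$$

The imaginary parts show that (5) holds exactly when the jump of $f''$ at each $t_k$ is a real multiple of $u_k$. We denote the corresponding function by $f_V$. The real parts show that the numbers (6) are the values of $\frac12\ell_k^2(|f|^2)''$ at the two ends of the side.

If a cubic $f$ is such that $1-|f|^2$ has double zeros at $0$ and $d>0$, then

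$$1-|f(t)|^2=t^2(d-t)^2Q(t),\qquad Q(t)=Q_0+Q_1t+Q_2t^2,\quad Q_2\le0.\tag{12}$$

Since $Q$ is concave, $|f|<1$ inside any side on which both numbers (6) are negative.

**Lemma 4.** *If $\mathrm D^4f_0$ has finite support, then $f_0=f_V$ and $\sigma\le0$.*

*Proof.* The function $f=f_0$ is piecewise cubic and of class $C^1$. We first show that it has no breakpoint inside a side.

Near such a breakpoint $b$, write $\mathrm D^4f=X\delta_b+Y\delta_b'$ with $(X,Y)\ne0$. We have $|f(b)|=1$, since otherwise all small variations near $b$ would be admissible. Take $x,y\in\mathbb C$ with $x\cdot f(b)<0$, and a smooth cutoff $\chi\ge0$ that equals 1 near $b$. If its support is small enough, adding a small positive multiple of $\chi(t)(x+y(t-b))$ keeps $f$ in $\mathcal C$. Minimality gives $X\cdot x-Y\cdot y\ge0$. Hence $Y=0$ and $X=-\mu_bf(b)$ with $\mu_b>0$. In particular, $f$ is of class $C^2$ inside the side. As $|f|$ is maximal at $b$, we also have $f(b)\cdot f'(b)=0$ and $f(b)\cdot f''(b)\le0$.

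Let $z=1-|f|^2$. On each cubic piece, the function $g=-z^{(4)}$ satisfies

$$g=8f'\cdot f'''+6|f''|^2,\qquad g'=20f''\cdot f''',\qquad g''=20|f'''|^2.$$

At a breakpoint $b$, $g$ is continuous and $g'$ jumps by $-20\mu_bf(b)\cdot f''(b)\ge0$. Therefore, $g$ is convex on the whole side.

The function $z\ge0$ has double zeros at both ends of each piece. Its divided difference at these double nodes and one interior point is nonnegative. By the mean-value theorem for divided differences, $g\le0$ somewhere in each piece. Convexity then gives $g(b)\le0$.

On the other hand, $z'''$ jumps by $2\mu_b>0$ at $b$, so $z'''(b^+)>0$ or $z'''(b^-)<0$. After reversing time if necessary, we assume the former. We place $b$ at the origin and use (12) on the piece to its right, where $Q_0\ge0$. The coefficient of $t^3$ is $d^2Q_1-2dQ_0>0$. The coefficient of $t^4$ is therefore

$$d^2Q_2-2dQ_1+Q_0<-3Q_0\le0.$$

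This means that $g(b)>0$, a contradiction.

Thus, $f$ is cubic on each side. Let $\theta$ be smooth, real, and supported near $t_k$, with $\theta(t_k)=0$ and $\theta'(t_k)=1$. The curves $e^{i\tau\theta}f$ belong to $\mathcal C$ for all real $\tau$. Stationarity at $\tau=0$ shows that the jump of $f''$ at $t_k$ is orthogonal to $iu_k$. Hence $f=f_V$. Finally, $|f|\le1$ forces all the numbers (6) to be nonpositive. ∎

### C. Knot Count

*Item 2.* If $|\mathcal A|=o(M)$, the set $U$ of Lemma 2 is finite. Lemma 4 then gives $\sigma\le0$.

*Item 1.* Let $\sigma<0$. By (12), $|f_V|<1$ away from the corners, and Lemma 3 with $\nu=0$ gives $f_0=f_V$. By (9), all indices with $|\eta[m]|=1$ lie in the windows $|m-m_k|\le\delta M$, for some $\delta\to0$. It suffices to show that $|\eta|^2$ is eventually strictly concave on each window, since it then equals 1 at most twice there.

By symmetry, we consider $m_k\le m\le m_k+\delta M$. Between the windows of $m_k$ and $m_{k+1}$, we have $\eta[l]=P(l/M)$ for a cubic $P$. By (9), $P$ converges to the corresponding piece of $f_V$.

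On the first half of the side, the sequence $l\mapsto\eta[m]\cdot\Delta^2\eta[l]$, $l\ge m_k$, has second difference $-\mu[l]\,\eta[m]\cdot\eta[l]$. This is nonpositive, because $\eta$ tends to $u_k$ uniformly on the window. The sequence is thus concave, and it lies below the extension of its affine part:

$$M^2\eta[m]\cdot\Delta^2\eta[m]\le\eta[m]\cdot P''(m/M)=u_k\cdot f_V''(t_k^+)+o(1).$$

We also have

$$\Delta^2(|\eta|^2)[m]=2\eta[m]\cdot\Delta^2\eta[m]+|\eta[m+1]-\eta[m]|^2+|\eta[m]-\eta[m-1]|^2.$$

With (9), this gives $M^2\Delta^2(|\eta|^2)[m]\le(|f_V|^2)''(t_k^+)+o(1)$, uniformly in $m$. The right-hand side is eventually negative. ∎

## Appendix C: Proof of Theorem 3

**Item 1.** For a rectangle traversed counterclockwise, $\phi_k=\pi/2$ and all the $\omega_k$ are equal. The numbers (6) take the form $x^2+2x-6$ with $x>0$, which changes sign at $x=\sqrt7-1$. The largest value of $x$ occurs on the long sides, where (5) gives

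$$x=\frac{3(\rho^2+1)}{2(\rho+1)}.$$

This expression increases for $\rho\ge1$ and equals $\sqrt7-1$ at $\rho^*$.

**Item 2.** We construct rectangles for which $f_0$ is explicit. Their period is normalized to 1 afterwards, which preserves the hypotheses of Lemma 3.

Fix an integer $j\ge0$, and set $\Theta=\pi/2+2\pi j$ and $\Omega=\sqrt{\cosh\Theta}$. Let $\omega$ be the even solution of $\omega''=2\omega^3$ with $\omega(0)=1$. It satisfies $\omega'^2=\omega^4-1$ and reaches $\Omega$ at the time

$$T=\int_1^\Omega\frac{\mathrm d\xi}{\sqrt{\xi^4-1}}.$$

Moreover,

$$\int_{-T}^T\omega(t)\,\mathrm dt=\operatorname{arcosh}(\Omega^2)=\Theta,\qquad\omega'(\pm T)=\pm\Omega^2\tanh\Theta.$$

We give the long sides the length $2T$. On each of them, identified with $[-T,T]$, we set $f(t)=u_k\exp\big(i\int_{-T}^t\omega\big)$. This curve ends at $iu_k=u_{k+1}$. Differentiation gives

$$f''=(i\omega'-\omega^2)f,\qquad f'''=(i\omega^3-3\omega\omega')f,\qquad f^{(4)}=-(10\omega^4-3)f.$$

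We give the short sides the length $x/\Omega$, where $x\in(0,\frac32)$ solves $x^2\tanh\Theta+4x=6$. On them, $f$ is the Hermite cubic with angular speed $\Omega$ at both ends. Since $x<\sqrt7-1$, both numbers (6) are negative, and (12) shows that $|f|\le1$. By (11), $\mathrm{Im}(f''/f)$ equals $\Omega^2(6-4x)/x^2=\omega'(T)$ at the start of a short side and $\omega'(-T)$ at its end. The jumps of $f''$ are thus real multiples of the $u_k$. As $10\omega^4-3>0$, Lemma 3 gives $f=f_0$.

The aspect ratio is $\rho_j=2T\Omega/x$, which tends to infinity with $j$. The first values are $\rho_0\approx1.795$ and $\rho_1\approx79.2$. We choose $j$ such that $\rho_j/(1+\rho_j)>1-\delta$, and we set $\rho=\rho_j$.

If no $\varepsilon$ had the stated property, there would be counterexamples with $A/B\to\rho$, $M\to\infty$, and $\lambda/M^3\to0$. The support of $\mathrm D^4f_0$ contains both long sides. By Lemma 2, along a subsequence, all but $o(M)$ of their indices are active. Since $|f_0'|\ge1$ there, (9) also shows that eventually $\eta[m\pm1]\ne\eta[m]$ at these indices.

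Let $\bar\eta$ be the piecewise-linear interpolant of $\eta$. Every minimizer $r$ satisfies

$$\int\bar\eta\cdot\mathrm D^2r=\sum_m|\Delta^2r[m]|=\mathcal R(\mathrm D^2r),$$

so its knots lie in $\{|\bar\eta|=1\}$. For the active indices just described, the strict convexity of the disk shows that this set meets $(m-1,m+1)$ only at $m$. Each of them is therefore a knot of $r$. This gives at least $(\rho/(1+\rho)-o(1))M$ knots, a contradiction. ∎

## Appendix D: Proof of Theorem 4

Let $n=\alpha+1\ge2$, $h=1/M$, and $\|x\|_h^2=h\sum_{m=0}^{M-1}|x(mh)|^2$. With $r(t)=Ms(t/M)$, the cost in (1) is $M^3$ times

$$\mathcal J(s)=\|s-c\|_h^2+2\mathcal R(\mathrm D^ns).$$

We show that every minimizer is within $O(h^n)$ of a fixed curve whose $n$th derivative does not vanish on an interval. We call $f$ *antiperiodic* if $f(t+\frac12)=-f(t)$. All implied constants are independent of $h$.

### A. Construction of the Contour

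Let $S(t)=t^{i\kappa}$ for $t>0$. Then $S^{(j)}=P_jt^{-j}S$, where $P_j=\prod_{l=0}^{j-1}(i\kappa-l)$. By continuity, there exists $\kappa>0$ such that

$$\sum_{l=1}^{2n-1}\arctan(\kappa/l)=n\pi-\frac{3\pi}2.$$

Since $P_{2n}=-i\kappa\prod_{l=1}^{2n-1}(l-i\kappa)$, this choice gives

$$(-1)^nS^{(2n)}=-\nu S,\qquad\nu(t)=|P_{2n}|\,t^{-2n}>0.$$

We set $f=S$ on $J=[a,b]=[\frac15,\frac3{10}]$. To continue $f$ to the right, let $\Pi$ be the polynomial of degree at most $2n-1$ such that

$$\Pi(t)-S(t)=-S(b)(t-b)^{2n-1}+O((t-b)^{2n}).\tag{13}$$

Then $|\Pi|<1$ on $(b,b']$ for some $b<b'<\frac12$. We multiply $\Pi$ by a smooth cutoff with values in $[0,1]$ that equals 1 near $b$ and vanishes beyond $b'$. To the product, we apply a spline quasi-interpolant of degree $2n-1$ on a fixed, sufficiently fine uniform grid. Such operators are local, reproduce polynomials of that degree, and converge uniformly on smooth functions [13]. The result is a spline that equals $\Pi$ near $b$, vanishes near $\frac12$, and has modulus less than 1 on $(b,\frac12]$. It defines $f$ on that interval.

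We proceed symmetrically on $[0,a)$, with the leading term $-S(a)(a-t)^{2n-1}$, and we extend $f$ antiperiodically. Then $f\in C^{2n-2}$.

Let $w$ be the antiperiodic extension of $\nu S\mathbf 1_J$. It has zero mean, so $w=\mathrm D^ns_0$ for a periodic curve $s_0$. The measure $w+(-1)^n\mathrm D^{2n}f$ is a finite sum of Dirac masses. Hence

$$c=s_0+(-1)^nf^{(n)}\tag{14}$$

is a periodic spline of degree $\alpha$.

### B. Discrete Certificate

**Lemma 5.** *For large even $M$, there is an antiperiodic spline $f_h$, with $\mathrm D^nf_h=h\sum_mq_h[m]\delta_{mh}$, such that:*

1. *$q_h[m]=f^{(n)}(mh)+O(h^n)$;*
2. *$|f_h|\le1$;*
3. *every closed subinterval of $J$ of length $2h$ contains a point at which $1-S\cdot f_h=O(h^{2n})$.*

*Proof.* For a compactly supported function $G$, define

$$I_hG(t)=\frac h{(n-1)!}\sum_{m\in\mathbb Z}G^{(n)}(mh)\,(t-mh)_+^{n-1}.$$

Let $I_h^*$ be the same operator with $(-1)^n(mh-t)_+^{n-1}$ in place of $(t-mh)_+^{n-1}$. Both produce splines whose $n$th derivative is $h\sum_mG^{(n)}(mh)\delta_{mh}$.

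These are Riemann sums for Taylor's formula, so the Euler–Maclaurin formula applies. If $\mathrm D^{2n}G$ is a finite measure, then so is the $n$th derivative of the integrand, and both sums equal $G+O(h^n)$ on bounded sets. If $G$ is smooth, the integrand is smooth except at $t$. There, its derivative of order $j-1$ is continuous for $j<n$ and jumps by a fixed multiple of $G^{(j)}(t)$ for $j\ge n$. In this case,

$$I_hG(t)=G(t)+\sum_{j=n}^{2n-1}h^jb_j(t/h)\,G^{(j)}(t)+O\big(h^{2n}\|G\|_{C^{3n}}\big),\tag{15}$$

where $b_j$ is a fixed multiple of the $j$th periodic Bernoulli function. We only use that $b_j$ is continuous, 1-periodic, and polynomial on $[0,1]$.

The radial envelope of the oscillating terms for $G=S$ is

$$E(x)=\max_{0\le\tau\le1}\ \mathrm{Re}\sum_{j=n}^{2n-1}x^jb_j(\tau)P_j.$$

Let $\tau(x)$ be the smallest maximizer. It is bounded and semialgebraic. By Puiseux's theorem [14], for small $x>0$ it is a convergent power series in $x^{1/d}$, for some integer $d\geq1$. The same then holds for $x^{-n}E(x)$. Consequently, $E_h(t)=E(h/t)$ and each of its derivatives are $O(h^n)$ on compact subsets of $(0,\infty)$.

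Let $\chi$ be a smooth cutoff supported in $(0,\frac12)$ and equal to 1 near $J$. We write $f\mathbf 1_{[0,1/2]}=\chi S+G_-+G_+$, with $G_-$ supported in $(0,a]$ and $G_+$ in $[b,\frac12)$. We set

$$\hat f=I_h\big((1-E_h)\chi S\big)+I_h^*G_-+I_hG_+.$$

On $[0,\frac12]$, this spline satisfies Item 1 and $\hat f=f+O(h^n)$.

Near $J$, (15) shows that the first term equals $S(1+\xi)$, where

$$\xi(t)=-E(h/t)+\sum_{j=n}^{2n-1}(h/t)^jb_j(t/h)P_j+O(h^{2n}).$$

We have $\xi=O(h^n)$ and $\mathrm{Re}\,\xi\le O(h^{2n})$, so $|1+\xi|\le1+O(h^{2n})$. Moreover, $\mathrm{Re}\,\xi=O(h^{2n})$ whenever $t/h-\tau(h/t)$ is an integer. This continuous function increases by at least 1 over an interval of length $2h$, so it takes an integer value there. The other two terms of $\hat f$ vanish on $J$, which gives Item 3 for $\hat f$.

Now fix a small $\delta>0$. By (13), the values of $G_+^{(n)}$ on $[b,b+\delta]$ lie in the convex cone of half-angle $\pi/8$ around $-S(b)$. The values of $I_hG_+$ on this interval are nonnegative combinations of them, so they lie in the same cone. For small $\delta$ and $h$, they have modulus at most $\frac12$, while the first term of $\hat f$ has modulus at least $\frac12$ and makes an angle of at most $\pi/8$ with $S(b)$. Adding $I_hG_+$ therefore does not increase the modulus. The same argument applies on $[a-\delta,a]$. On the rest of $[0,\frac12]$, $|f|$ is bounded away from 1. Hence $|\hat f|\le1+O(h^{2n})$ on $[0,\frac12]$.

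On either side of a fixed compact subinterval of $(0,\frac12)$, $\hat f$ is a polynomial of degree less than $n$ with coefficients $O(h^n)$. Its B-spline coefficients there are samples of a polynomial of the same size. We multiply all B-spline coefficients by the samples of a fixed smooth cutoff that is supported in $(0,\frac12)$ and equals 1 near that subinterval. The weights $q_h$ are $h^{-n}$ times the $n$th differences of the coefficients, so both the spline and its weights change by $O(h^n)$. The change occurs only where $f=0$. We finally divide by $1+Ch^{2n}$, for a large constant $C$, and extend antiperiodically. The knots remain in $h\mathbb Z$ because $M$ is even. ∎

### C. A Nearly Optimal Curve

We partition $J$ into windows of length between $Lh$ and $2Lh$, where $L$ is a large constant. In each window $W$, we choose finitely many points as in Item 3 of Lemma 5, called nodes, such that every point of $W$ is within $2h$ of a node.

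Let $Q$ be a real polynomial of degree less than $n$ that is nonnegative at the nodes, with $\max_W|Q|=1$. The equivalence of norms on polynomials gives $\max_W|Q'|\le C_1/|W|$ and $\int_W|Q|\ge C_2|W|$, where $C_1,C_2>0$ depend only on $n$. In particular, $Q\ge-2C_1/L$ on $W$. As $\nu$ is bounded above and below on $J$, we get $\int_WQ\nu>0$ when $L$ is large. By Farkas' lemma, there are nonnegative weights at the nodes that reproduce $\int_WQ\nu$ for all polynomials of degree less than $n$.

Let $\nu_h$ be the resulting discrete measure on $J$. We define $s_h$ as the periodic curve that has the same mean as $s_0$ and whose $n$th derivative is the antiperiodic extension of $S\nu_h$. By Item 3 of Lemma 5,

$$\mathcal R(\mathrm D^ns_h)-\int f_h\cdot\mathrm D^ns_h=2\int_J(1-S\cdot f_h)\,\mathrm d\nu_h=O(h^{2n}).\tag{16}$$

Let $\Gamma$ be the periodic Green's function of $\mathrm D^n$. Then $s_h(t)-s_0(t)$ is the integral of $x\mapsto(\Gamma(t-x)-\Gamma(t-x-\frac12))S(x)$ against $\nu_h-\nu$ over $J$. This integrand has a bounded $n$th derivative on all windows except at most two, and a bounded $(n-1)$th derivative on those. It is thus within $O(h^n)$, respectively $O(h^{n-1})$, of a polynomial of degree less than $n$. Each window has mass $O(h)$. Summing over the windows gives

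$$\|s_h-s_0\|_\infty=O(h^n).\tag{17}$$

### D. Knot Count

Integration by parts gives $\int f_h\cdot\mathrm D^ns=(-1)^nh\sum_mq_h[m]\cdot s(mh)$. Up to a constant that does not depend on $s$, we therefore have

$$\mathcal J(s)=\|s-c+(-1)^nq_h\|_h^2+2\Big(\mathcal R(\mathrm D^ns)-\int f_h\cdot\mathrm D^ns\Big).$$

Both terms are nonnegative. By (14), (16), (17), and Lemma 5, both are $O(h^{2n})$ at $s=s_h$. Every minimizer $s^*$ thus satisfies

$$\|s^*-s_0\|_h^2\le C_3h^{2n}.\tag{18}$$

Let $H$ be a fixed integer. Among the samples in $J$, we select as many disjoint blocks of $nH+1$ consecutive points as possible. If $s^*$ has no knot in the interval spanned by a block, its $n$th difference with step $Hh$ vanishes on that block. For small $h$, the same difference of $s_0$ has modulus at least $\frac12(Hh)^n\min_J\nu$, because $s_0^{(n)}=\nu S$ is smooth on $J$. Hence $|s^*-s_0|\ge2^{-n-1}(Hh)^n\min_J\nu$ at some sample of the block.

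If half of the blocks had no knot, we would obtain $\|s^*-s_0\|_h^2\ge C_4H^{2n-1}h^{2n}$, with $C_4>0$ independent of $H$. For $H$ large enough, this contradicts (18). At least half of the blocks therefore contain a knot, and the number of blocks is proportional to $M$. ∎
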